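# SECOND NEIGHBOURHOODS AND THE DOMINATION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Göring and Harant bounded the domination number $\gamma$ of a graph on $n$ vertices in terms of the numbers $d_i$ and $t_i$ of vertices at distance one and two from each vertex $i$. The asymptotic limits of such bounds are determined in two cases. If the average degree is at most $d$, where $d\ge2$, and all $t_i\ge t$, then the supremum of $\gamma/n$ is $(1+o(1))(1+(d-2)\ln(t/d))/t$ as $t/d\to\infty$. Thus their inequality is asymptotically best possible for this class when also $d\to\infty$. If all $d_i\ge\delta$ and all $t_i\le\tau\delta$, with $\tau>0$ fixed and $\delta\to\infty$, then the supremum is asymptotic to $(\ln\delta)/\delta$ divided by $(1+\tau)\ln(1+1/\tau)>1$, and the vertex set splits into correspondingly many dominating sets.

**Keywords:** graph, domination, second neighbourhood, domatic number.

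**2020 Mathematics Subject Classification:** 05C69, 05C35, 05D40.

## 1. Introduction and Results

Graphs are finite and simple, and undefined terms follow [11]. Let $G$ have vertex set $V=\{1,\dots,n\}$. For $i\in V$, the vertices at distance exactly one and exactly two from $i$ form the sets $N(i)$ and $N_2(i)$. We write $N[i]=N(i)\cup\{i\}$, $B(i)=N[i]\cup N_2(i)$, $d_i=|N(i)|$, $t_i=|N_2(i)|$, and $b_i=|B(i)|=1+d_i+t_i$. A set *dominates* $i$ if it meets $N[i]$, and $\gamma=\gamma(G)$ is the least size of a set dominating all vertices.

If all degrees are at least $\delta$, then
$$\gamma\le\frac{1+\ln(\delta+1)}{\delta+1}\,n \tag{1}$$
(see [4, 13]). Refinements appear in [5, 6, 7], but no bound in terms of $n$ and $\delta$ alone can lower the leading term $n(\ln\delta)/\delta$ ([1, 3]). Göring and Harant [10] brought in the numbers $t_i$. From a continuous formulation of $\gamma$ they deduced that, if all $t_i\ge1$,
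$$\gamma\le\min_{x\in[0,1]}\sum_{i\in V}\left(x\bigl(1-x^{d_i}(1-x^{t_i})\bigr)+(1-x)^{d_i+1}\Bigl(1-\frac{(1-x)^{t_i}}{1+d_i}\Bigr)\right). \tag{2}$$
We ask how much can be gained from knowing that the $t_i$ are all large, or all small.

For real $d\ge2$ and a positive integer $t$, let $c_+(d,t)$ be the supremum of $\gamma/n$ over graphs with average degree at most $d$ and $t_i\ge t$ for all $i$. At $x=1-z$, the summand in (2) is at most $d_iz+e^{-zt}+z^2$. The choice $z=\ln(t/d)/t$ gives
$$c_+(d,t)\le(1+o(1))\,\frac{d\ln(t/d)}{t}\qquad(t/d\to\infty). \tag{3}$$

**Theorem 1.** *As $t/d\to\infty$, uniformly in $d\ge2$,*
$$c_+(d,t)=(1+o(1))\,\frac{1+(d-2)\ln(t/d)}{t}.$$

So (3) cannot be improved asymptotically if $d\to\infty$. For fixed $d>2$, its coefficient $d$ can be lowered to $d-2$ and no further.

Small second neighbourhoods behave differently. For $\delta$-regular graphs with $1\le t_i=O(\delta)$, the right side of (2) is still $(1+o(1))n(\ln\delta)/\delta$. Indeed, each summand is $(1-o(1))(x+(1-x)^{\delta+1})$ for $x\le\frac12$, and is bounded away from zero for $x\ge\frac12$. The next theorem gains a constant factor on these graphs, because $b_i\ln(b_i/t_i)$ exceeds $\delta+1$ by a constant factor.

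**Theorem 2.** *Every graph satisfies*
$$\gamma\le\sum_{i\in V}\ \min_{k\in\{1,2,\dots\}}\left(\frac k{b_i}+\sum_{j\in N[i]}\frac1{d_j+1}\Bigl(1-\frac{d_j+1}{b_i}\Bigr)^k\right). \tag{4}$$
*If $G$ is $\delta$-regular and all $t_i\ge1$, then*
$$\gamma\le\frac n{\delta+1}+\sum_{i\in V}\frac{\ln(\delta+1)}{b_i\ln(b_i/t_i)}. \tag{5}$$
*For each integer $q\ge2$ there is a sequence of $\delta$-regular graphs with $\delta,\gamma\to\infty$ and $t_i/\delta\to1/(q-1)$ for which the right side of (5) is at most $\gamma+3$.*

For integers $\delta\ge2$ and $t\ge1$, let $\mathcal G(\delta,t)$ be the class of graphs with $d_i\ge\delta$ and $t_i\le t$ for all $i$. Let $c_-(\delta,t)$ be the supremum of $\gamma/n$ over this class, and put
$$b=\delta+1+t,\qquad \kappa=\frac{\ln\delta}{\ln(b/t)}.$$
In an irregular member of the class, a neighbour $i$ of a vertex of degree $\delta$ may have $b_i$ close to $\delta+2t$. A direct use of (4) therefore has $2t$ where one would like $t$. For $t$ of the order of $\delta$, a different argument removes this loss and even yields a partition.

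**Theorem 3.** *Let $0<\varepsilon<1$ and $T\ge1$, and let $\delta$ be sufficiently large in terms of $\varepsilon$ and $T$. If $\delta/T\le t\le T\delta$, then the vertex set of every $G\in\mathcal G(\delta,t)$ can be partitioned into at least $(1-\varepsilon)b/\kappa$ dominating sets.*

The maximum degree $\Delta$ is unrestricted here. Even for regular graphs in this range, Theorem 3 exceeds the general bound $(1-o(1))\delta/\ln\Delta$ on the domatic number ([9], see also [17]) by a constant factor. Theorems 2 and 3 lead to estimates for $c_-$ that hold for all $t$.

**Theorem 4.** *Let $0<\varepsilon<1$, and let $\delta$ be sufficiently large in terms of $\varepsilon$. Then, for every $t\ge1$,*
$$\frac{\lceil(1-\varepsilon)\kappa\rceil}{b}\le c_-(\delta,t)\le(1+\varepsilon)\frac{\lceil(1+\varepsilon)\kappa\rceil}{b}.$$

In particular, if $\delta\to\infty$ and $t/\delta\to\tau\in(0,\infty)$, then
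$$c_-(\delta,t)=\frac{1+o(1)}{(1+\tau)\ln(1+1/\tau)}\cdot\frac{\ln\delta}{\delta}.$$
For $\tau=1$ the constant is $0.721\ldots$. The bound (1) is asymptotically sharp on $\mathcal G(\delta,t)$ precisely when $t/\delta\to\infty$. If $t=\delta^{\beta+o(1)}$, where $0<\beta<1$ and $1/(1-\beta)$ is not an integer, then $c_-(\delta,t)=(1+o(1))\lceil1/(1-\beta)\rceil/\delta$.

Several ingredients are borrowed. Forcing a large transversal by random sets, as in Lemma 6, follows Alon [1]. Building a dominating set from a random order is standard (compare [5]); to get (4) we analyse the order inside $B(i)$. The examples in Theorem 2 adapt the binary integrality gap example for set cover (see [15]). Lemma 7 is a container argument in the manner of Kleitman and Winston [12] and Sapozhenko [14], and colouring in two stages with the Local Lemma is used in [9]. The lower bound in Theorem 4 is the usual first moment calculation for dense random graphs (see [16]).

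## 2. Proofs

We use Chernoff's inequalities: if $Z$ is binomial with mean $\mu$ and $0<\alpha\le1$, then $P(Z\le(1-\alpha)\mu)\le e^{-\alpha^2\mu/2}$ and $P(Z\ge(1+\alpha)\mu)\le e^{-\alpha^2\mu/3}$. We also use that
$$j\in N[i]\quad\text{implies}\quad N[j]\subseteq B(i)\ \text{ and }\ |N[j]\setminus N[i]|\le t_i. \tag{6}$$

**Proof of Theorem 1.** Put $\Lambda=\ln(t/d)$ and $s=d-2$, so that $t\ge2e^\Lambda$. All asymptotic notation in this proof refers to $\Lambda\to\infty$ and is uniform in $d$.

**Lemma 5.** $c_+(d,t)\le(1+o(1))(1+s\Lambda)/t$.

**Proof.** Let $G$ have average degree at most $d$ and all $t_i\ge t$. It has no isolated vertex. Let $\ell$ be the number of vertices of degree one, let $W$ be the set of their neighbours, and let $Z$ consist of all remaining vertices. Every vertex of $W$ has degree at least $t+1$. With $A=\sum_{j\in Z}(d_j-2)\ge0$, the bound on the degree sum gives
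$$\sum_{j\in W}(d_j-2)+A\le sn+\ell.$$
Since $\ell\le n$ and $\ell\le\sum_{j\in W}d_j$, we obtain
$$|W|\le\frac{(s+1)n}{t-1},\qquad A\le sn+2|W|.$$

The set $H=\{j\in Z\mid d_j-2\ge t/\sqrt\Lambda\}$ has at most $A\sqrt\Lambda/t$ elements. If $i$ is not dominated by $W\cup H$, then $N[i]\subseteq Z\setminus H$, and
$$\sum_{j\in N(i)}(d_j-2)\ge t_i-d_i\ge t':=t-t/\sqrt\Lambda-2.$$
Select each $j\in Z$ independently with probability $\min\{1,(d_j-2)(\Lambda+\ln\Lambda)/t'\}$. Such a vertex $i$ has no selected neighbour with probability at most $e^{-\Lambda}/\Lambda=(s+2)/(t\Lambda)$. Take $W\cup H$, the selected vertices, and all vertices still undominated. The expected size of this dominating set is at most
$$|W|+(1+o(1))\frac{A\Lambda}{t}+\frac{(s+2)n}{t\Lambda}\le(1+o(1))\frac{(1+s\Lambda)n}{t},$$
where we used $\Lambda=o(t)$. ∎

The example for the lower bound spends almost all of its edges inside a core. Each such edge enlarges second neighbourhoods through both of its ends, while the few remaining edges force $\gamma$ to be large.

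**Lemma 6.** *For large $\Lambda$ there is a graph $Q$ with $n_Q$ vertices and $m_Q$ edges such that all $t_i\ge t$, $dn_Q=o(m_Q)$, and $\gamma(Q)\ge(1-o(1))\,2m_Q\Lambda/t$.*

**Proof.** Let $k=\lceil\Lambda^2\rceil$ and $h=\lceil t/(2k)\rceil$. The Cartesian product $F=K_{h+1}\,\square\,K_{h+1}$ is $2h$-regular, and each of its vertices has $h^2\ge t$ vertices at distance two. Take $k^2$ disjoint copies of $F$, with total vertex set $U$, and put $u=|U|$.

Add $r=\lceil ue^\Lambda/\Lambda^5\rceil$ new vertices. Independently of the others, each new vertex chooses $k$ neighbours in succession, each uniformly among the vertices of those copies of $F$ that it has not yet used. A new vertex then has at least $2hk\ge t$ vertices at distance two, and a vertex of $U$ keeps those it had. We have $kr=O(ut/\Lambda^3)=o(uh)$, and so
$$2m_Q=2uh+2kr=(1+o(1))\frac{ut}{k},\qquad dn_Q\le2dr=O(ut/\Lambda^5)=o(m_Q).$$

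Put $y=\Lambda-6\ln\Lambda$, and fix $S\subseteq U$ with $|S|\le yu/k$. Every choice of a neighbour is made among at least $u(1-1/k)$ vertices. Hence a new vertex has no neighbour in $S$ with probability at least
$$\Bigl(1-\frac y{k-1}\Bigr)^k\ge e^{-y-2}.$$
The number of new vertices without a neighbour in $S$ is thus binomial with mean at least $u\Lambda/e^2\ge8u$. It is at most $4u$ with probability at most $e^{-u}$. As $2^ue^{-u}<1$, the choices can be fixed so that every such $S$ leaves more than $4u$ new vertices undominated.

The new vertices are pairwise non-adjacent. A dominating set of size at most $yu/k<u$ would therefore contain more than $4u$ of them, which is impossible. So $\gamma(Q)>yu/k=(1-o(1))2m_Q\Lambda/t$. ∎

Consider the double star with two adjacent centres and $t$ leaves at each centre. It has $2t+2$ vertices, average degree below $2$, all $t_i=t$, and domination number $2$. This gives the lower bound when $s=0$.

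For $s>0$, take the disjoint union of $a$ copies of $Q$ and $a'$ double stars, and put $n'=a'(2t+2)$. Choose the positive integers $a,a'$ so that
$$(1-1/\Lambda)sn'\le2am_Q\le sn'.$$
The degree sum is at most $sn'+2n'\le dn$. Moreover, $an_Q=o(am_Q/d)=o(n')$, so $n=(1+o(1))n'$. By Lemma 6,
$$\gamma\ge\frac{n'}{t+1}+(1-o(1))\frac{sn'\Lambda}{t}=(1-o(1))\frac{(1+s\Lambda)n}{t}.$$
Together with Lemma 5, this proves Theorem 1. ∎

**Proof of Theorem 2.** Order $V$ uniformly at random, and let $D$ consist of the first vertex of each set $N[j]$, $j\in V$. Then $D$ is dominating.

Fix $i$ and $1\le k\le b_i$. The probability that $i$ is among the first $k$ vertices of $B(i)$ is $k/b_i$. If this does not happen and $i\in D$, then for some $j\in N[i]$ the first $k$ vertices of $B(i)$ avoid $N[j]$, and $i$ is first in $N[j]$. By (6), the former event has probability
$$\binom{b_i-d_j-1}{k}\Big/\binom{b_i}{k}\le\Bigl(1-\frac{d_j+1}{b_i}\Bigr)^k.$$
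It is independent of the relative order within $N[j]$, in which $i$ comes first with probability $1/(d_j+1)$. Hence $P(i\in D)$ is at most the expression minimized in (4). This is trivially true for $k>b_i$ as well, and summing over $i$ proves (4).

In the regular case, put $r=t_i/b_i$ and $a=\ln(\delta+1)/\ln(1/r)$, and take $k=\lceil a\rceil=a+s$ with $0\le s<1$. Since $1-r=(\delta+1)/b_i$ and $r^s\le1-s(1-r)$,
$$\frac k{b_i}+r^k=\frac a{b_i}+\frac{s(1-r)+r^s}{\delta+1}\le\frac a{b_i}+\frac1{\delta+1}.$$
This proves (5).

For the examples, let $\ell$ be even, and let $A$ be the set of elements of additive order $q$ in $\mathbb Z_q^\ell$. Its size is $J_\ell=q^\ell\prod_{p\mid q}(1-p^{-\ell})$, the product being over primes. Put
$$\langle u,w\rangle=\sum_{m=1}^{\ell/2}(u_{2m-1}w_{2m}-u_{2m}w_{2m-1}).$$
On $A\times\{1,2\}$, join $(u,e)$ and $(w,e')$ when $\langle u,w\rangle\ne0$ in $\mathbb Z_q$.

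For $u\in A$, the map $w\mapsto\langle u,w\rangle$ takes $\mathbb Z_q^\ell$ onto $\mathbb Z_q$, so its kernel is isomorphic to $\mathbb Z_q^{\ell-1}$. The graph therefore has $n=2J_\ell$ vertices and is regular of degree $\delta=n-2J_{\ell-1}$. As $J_{\ell-1}<J_\ell/q$, we have $\delta>n/2$. Hence $b_i=n$ and $1\le t_i=2J_{\ell-1}-1<n/q$. Also $t_i/\delta\to1/(q-1)$ as $\ell\to\infty$. The right side of (5) is at most $2+\log_qn\le\ell+3$.

It remains to show $\gamma\ge\ell$. Whenever a minimum dominating set contains both $(u,1)$ and $(u,2)$, replace $(u,2)$ by one of its neighbours. Since these two vertices have the same neighbours, every vertex has a neighbour in the resulting set $D'$. Suppose $|D'|<\ell$, and lift the vectors $u$ occurring in $D'$ to $\mathbb Z^\ell$. The equations $\langle u,w\rangle=0$ then have an integer solution $w$ whose coordinates have greatest common divisor $1$. Its residue lies in $A$, and $(w,1)$ has no neighbour in $D'$, a contradiction. ∎

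**Proof of Theorem 3.** From $1-1/x\le\ln x\le x-1$ with $x=b/t$ we get, for all $\delta$ and $t$,
$$\frac tb\cdot\frac{\ln\delta}{\delta+1}\le\frac\kappa b\le\frac{\ln\delta}{\delta+1}. \tag{7}$$
Put
$$\eta=\varepsilon/4,\qquad p=(1+2\eta)\kappa/b,\qquad M=\lfloor(1-\eta)/p\rfloor.$$
By (7), $p=\Theta((\ln\delta)/\delta)$, and $(1-\varepsilon)b/\kappa\le M\le\delta$ for large $\delta$. Implied constants may depend on $\varepsilon$, $T$, and the constants $\alpha$, $C$ below, but not on $G$.

We first show that the neighbourhoods near a given vertex nearly fit into very few sets, each with little more than $t$ vertices to spare.

**Lemma 7.** *Fix $0<\alpha<\frac12$ and $C\ge1$, and let $\delta$ be large. If $b_v\le C\delta$, then there are sets $S_i\subseteq B(v)$, $i\in N[v]$, of which at most $(\ln\delta)^{O(1)}$ are distinct, such that*
$$|N[i]\setminus S_i|\le\alpha\delta,\qquad|S_i\setminus N[i]|\le t+2\alpha\delta.$$

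**Proof.** For each $i\in N[v]$ we maintain a set $R_i\subseteq B(v)$. A vertex $w$ is *useful* for $i$ if

(a) $w\in N[i]$ and $|R_i\setminus B(w)|>\alpha\delta$, or

(b) $w\in R_i\setminus B(i)$ and $|R_i\cap N[w]|>\alpha\delta$.

Call $i$ *active* if more than $\alpha\delta$ vertices are useful for it.

**Algorithm**

**INPUT:** $G$ and $v$

**OUTPUT:** the sets $S_i$, $i\in N[v]$

1. Set $R_i:=B(v)$ for all $i\in N[v]$.
2. While some $i$ is active, perform the following round. Choose $Y\subseteq B(v)$ with $|Y|\le\lceil(2C/\alpha)\ln\delta\rceil$ containing a useful vertex for every active $i$. For each active $i$ take one such $w\in Y$, and set $R_i:=R_i\cap B(w)$ in case (a) and $R_i:=R_i\setminus N[w]$ in case (b).
3. If $|R_i|\le t+2\alpha\delta$, set $S_i:=R_i$. Otherwise set $S_i:=\{w\in R_i\mid|R_i\cap N[w]|>\alpha\delta\}$.

**END**

The set $Y$ exists. Indeed, $\lceil(2C/\alpha)\ln\delta\rceil$ independent uniform vertices of $B(v)$ include no useful vertex for a given active $i$ with probability at most $\delta^{-2}$, and there are at most $C\delta$ values of $i$.

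The inclusion $N[i]\subseteq R_i$ holds throughout, because $N[i]\subseteq B(w)$ in case (a) and $N[i]\cap N[w]=\emptyset$ in case (b). An inactive vertex stays inactive, and a round removes more than $\alpha\delta$ elements from $R_i$ for each active $i$. So there are at most $C/\alpha$ rounds. Each round multiplies the number of distinct sets $R_i$ by at most $2|Y|+1$. Since $S_i$ is determined by the final set $R_i$, there are $(\ln\delta)^{O(1)}$ distinct outputs.

The two inequalities are clear if $|R_i|\le t+2\alpha\delta$. Otherwise, any $w\in N[i]$ that is not useful for $i$ satisfies
$$|R_i\cap N[w]|\ge|R_i|-|R_i\setminus B(w)|-t_w>\alpha\delta,$$
and so belongs to $S_i$. On the other hand, every vertex of $S_i\setminus B(i)$ is useful for $i$. As $i$ is inactive, $|N[i]\setminus S_i|\le\alpha\delta$ and $|S_i\setminus N[i]|\le t_i+\alpha\delta$. ∎

**Lemma 8.** *For each fixed $C\ge1$ there is $\sigma\in(0,1)$ such that the following holds for large $\delta$. If $b_v\le C\delta$, and $X$ contains each vertex independently with probability $p$, then $X$ dominates every vertex of $N[v]$ with probability at least $1-\delta^{-\sigma}$.*

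**Proof.** For $a,s>0$ let $g(a,s)=(a+s)\ln(1+a/s)$. This function is continuous, homogeneous of degree one, increasing in $a$, and decreasing in $s$. We have $p\,g(\delta+1,t)=(1+2\eta)\ln\delta$. Since $t/\delta$ lies in the compact interval $[1/T,T]$, we can fix $\alpha\in(0,\frac12)$, depending only on $\eta$ and $T$, such that
$$(1-\alpha)\,p\,g\bigl((1-\alpha)\delta,\ t+2\alpha\delta\bigr)\ge(1+\eta)\ln\delta$$
for large $\delta$. Take the sets $S_i$ of Lemma 7. Each has at least $\delta/2$ elements.

Call $S_i$ *deficient* if $|X\cap S_i|<(1-\alpha)p|S_i|$. The probability that some $S_i$ is deficient is at most
$$(\ln\delta)^{O(1)}e^{-\alpha^2p\delta/4}=\delta^{-\Omega(1)}.$$

Now fix $i\in N[v]$, and put $a=|S_i\cap N[i]|\ge(1-\alpha)\delta$ and $s=|S_i\setminus N[i]|\le t+2\alpha\delta$. Given its size, $X\cap S_i$ is a uniform random subset of $S_i$. Hence the probability that $S_i$ is not deficient and $X\cap N[i]=\emptyset$ is zero if $s=0$, and otherwise is at most
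$$\Bigl(\frac s{a+s}\Bigr)^{(1-\alpha)p(a+s)}=e^{-(1-\alpha)p\,g(a,s)}\le\delta^{-1-\eta}.$$
Summing over the at most $C\delta$ vertices $i$ finishes the proof. ∎

We colour $V$ with $1,\dots,M$ in two stages. In the first stage, each vertex independently receives at most one colour, each colour having probability $p$. It stays blank with probability $1-Mp\ge\eta$. Let $X_c$ be the class of colour $c$, and let $L_v$ be the set of colours $c$ for which $X_c$ fails to dominate some vertex of $N[v]$.

In the second stage, every vertex draws an independent uniform order of the colours. A blank vertex $v$ takes the first member of $L_v$ in its order, or colour $1$ if $L_v=\emptyset$. Let $E_i$ be the event that some colour is absent from $N[i]$ at the end.

**Lemma 9.** *For large $\delta$, $P(E_i)\le d_i^{-7}$ for all $i\in V$.*

**Proof.** As $p=\Omega((\ln\delta)/\delta)$, there is a constant $C_0\ge1$ with $px\ge8\ln x$ for all $x\ge C_0\delta$. If $d_i\ge C_0\delta$, the first stage alone gives $P(E_i)\le Me^{-pd_i}\le d_i^{-7}$.

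Let $d_i<C_0\delta$. By (6), every $v\in N[i]$ has $b_v\le C\delta$, where $C=C_0+2T+1$. Lemma 8 gives $P(c\in L_v)\le\delta^{-\sigma}$ for each colour $c$.

We use the negative association of balls in bins [8]: if balls are placed independently, and events depend on the contents of distinct bins and are each preserved by removing balls, then the probability of their intersection is at most the product of their probabilities. The events $c\in L_v$ are of this kind. With $h=\lceil6\delta^{1-\sigma}\rceil$ it follows that
$$P(|L_v|\ge h)\le\binom Mh\delta^{-\sigma h}\le\Bigl(\frac{e\delta^{1-\sigma}}h\Bigr)^h\le2^{-h}.$$
Also, $N[i]$ contains at least $\eta\delta/2$ blank vertices, except with probability at most $e^{-\eta\delta/8}$.

Condition on a first stage in which $N[i]$ has that many blank vertices and $|L_v|<h$ for all $v\in N[i]$. A colour absent from $N[i]$ belongs to all these lists, because $i\in N[v]$. The blank vertices of $N[i]$ take this colour independently, each with probability at least $1/h$. Altogether,
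$$P(E_i)\le(d_i+1)2^{-h}+e^{-\eta\delta/8}+Me^{-\eta\delta/(2h)}\le(C_0\delta)^{-7}\le d_i^{-7}$$
for large $\delta$. ∎

The event $E_i$ is determined by the random choices at vertices within distance three of $i$. It is therefore independent of the family of all $E_j$ with $\operatorname{dist}(i,j)>6$. By (6), the degrees of adjacent vertices differ by a factor of at most $1+T$. Thus there are $O(d_i^6)$ vertices within distance six of $i$, all of degree $\Omega(d_i)$. For large $\delta$, Lemma 9 yields
$$\sum_{j:\ \operatorname{dist}(i,j)\le6}P(E_j)=O(1/d_i)\le\frac14.$$
The Local Lemma ([2, Lemma 5.1.1] with $x_j=2P(E_j)$) shows that finitely many events can all be avoided if their probabilities sum to at most $\frac14$ over each closed neighbourhood of a dependency graph. So there is a colouring in which no $E_i$ occurs, and its $M$ classes are dominating sets. ∎

**Proof of Theorem 4.** For the upper bound, fix $T$ large in terms of $\varepsilon$, and then let $\delta$ be large.

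If $t>T\delta$, then (1) and (7) give
$$c_-(\delta,t)\le(1+o(1))(1+2/T)\kappa/b\le(1+\varepsilon)\kappa/b.$$
If $\delta/T\le t\le T\delta$, apply Theorem 3 with $\varepsilon/2$ and take a smallest class of the partition.

If $t<\delta/T$, we use (4). For $j\in N[i]$, (6) gives $b_i-d_j-1=|B(i)\setminus N[j]|\le t_i+t_j\le2t$, and so
$$1-\frac{d_j+1}{b_i}\le\frac{2t}{\delta+1+2t}\le\frac{2t}b.$$
With $k=\lceil(1+\varepsilon)\kappa\rceil$ we have $(2t/b)^k\le\delta^{-(1+\varepsilon)(1-\ln2/\ln T)}\le\delta^{-1-\varepsilon/2}$. Since $\sum_i\sum_{j\in N[i]}1/(d_j+1)=n$, it follows that
$$\frac\gamma n\le\frac k{\delta+1}+\delta^{-1-\varepsilon/2}\le(1+\varepsilon)\frac kb.$$

We turn to the lower bound. If $t<\delta^{\varepsilon/2}$, then $\lceil(1-\varepsilon)\kappa\rceil=1$, and $K_b$ is an example.

Let $\delta^{\varepsilon/2}\le t\le\delta\ln\delta$. Put $\alpha=(\ln\delta)^{-3}$, and take a random graph on $b$ vertices in which each pair is independently a non-edge with probability $r=t/((1+\alpha)b)$. With probability at least $1-be^{-\alpha^2t/6}=1-o(1)$, each vertex is non-adjacent to at most $t$ others. In that case the graph belongs to $\mathcal G(\delta,t)$.

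Let $k=\lceil(1-\varepsilon)\kappa\rceil-1$. By (7), $k=O(\ln^2\delta)$, and hence $r^k\ge(1-o(1))\delta^{\varepsilon-1}$. The expected number of dominating sets of size $k$ is at most
$$b^k e^{-(b-k)r^k}\le\exp\bigl(O(\ln^3\delta)-(1-o(1))\delta^\varepsilon\bigr)=o(1).$$
So some member of $\mathcal G(\delta,t)$ has $b$ vertices and $\gamma\ge k+1$.

Finally, let $t>\delta\ln\delta$. The function $c_-(\delta,t)$ is non-decreasing in $t$. The preceding case, applied to $\lfloor\delta\ln\delta\rfloor$ and $\varepsilon/2$, together with (7) gives
$$c_-(\delta,t)\ge\Bigl(1-\frac\varepsilon2-o(1)\Bigr)\frac{\ln\delta}{\delta+1}\ge\frac{(1-\varepsilon)\ln\delta+1}{\delta+1}\ge\frac{\lceil(1-\varepsilon)\kappa\rceil}b.$$
This proves Theorem 4. ∎
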